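# Vapnik–Chervonenkis dimension of recurrent neural networks with restricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sigmoidal recurrent network with $w$ weights can have VC dimension of order $wk$ on input sequences of length $k$. The known constructions use specially chosen weights and expanding dynamics, whereas networks in use are started at random, regularized, and often forced to be contractions. We show that such restrictions do not remove the factor $k$, and we determine what stability does achieve. For fully connected nets, the main results are roughly as follows:

- For every smooth sigmoid and at least three input channels, every set of non-monotone nets of positive Lebesgue measure has VC dimension at least about $wk/2$. This includes arbitrarily small balls of contractive nets.
- Every neighbourhood of a typical random tanh net with $n$ units and $n$ inputs has VC dimension $\Omega(wk\log n)$.
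- For stable tanh nets, the dimension at margin $\gamma$ grows linearly in $k$ until it reaches order $w\log\log(1/\gamma)$, and it never exceeds that order. Near unstable nets with enough inputs it grows linearly at a fixed margin.
- Suitable sparse nets attain $\Omega(wk)$ with one scalar input, even if all weights and inputs are arbitrarily small.

## 1. Introduction

The number of examples needed to learn a classifier under an unknown distribution is proportional to the VC dimension of the hypothesis class [1]. For a recurrent network this dimension depends on the number $w$ of weights and on the length $k$ of the input. For linear networks the dependence on $k$ is logarithmic [7]. Koiran and Sontag [15] showed that sigmoidal networks can have dimension $\Omega(wk)$, so that a network of fixed size needs more and more data as its inputs grow longer.

Their networks are very special. Labels are stored in the digits of a parameter and recovered by iterating an expanding map. The arithmetic is done by sigmoids with tiny incoming and huge outgoing weights. Later constructions of this kind, such as [3, 17], also choose the weights by hand.

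In applications the weights are drawn at random and then kept small, or kept close to those of a pretrained model. Often the state map is required to be a contraction [12, 18]. Contractive networks forget their past exponentially fast, and they satisfy generalization bounds with little or no dependence on $k$ [5, 6, 11]. Noise has a similar effect [9]. These bounds concern Lipschitz losses or classification with a margin, in the spirit of [2]. They suggest that the factor $k$ is caused by large weights and chaos, and might be absent from the parts of weight space that are actually used. As far as we know, the lower bounds available in a general region of weight space come from the implicit function theorem [8, 16], and these cannot exceed $w$.

We prove that the factor $k$ is present almost everywhere. The mechanism can be seen in the net

$$x_1^+=\tanh(\epsilon x_1+\epsilon x_2+u_1),\qquad x_2^+=\tanh(-\epsilon x_1+\epsilon x_2+u_2),$$

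which is a strong contraction when $\epsilon$ is small. Suppose that $x_1$ holds a small number $y$, and that a large input has saturated $x_2$. Choose the next input so that both units operate around the same point $\zeta\ne0$. One step later, unit 1 receives

$$\epsilon\tanh(\zeta+\epsilon y)+\epsilon\tanh(\zeta-\epsilon y)=\text{constant}+\epsilon^3\tanh''(\zeta)\,y^2+O(y^4).$$

The linear terms cancel because the two paths have opposite signs. Thus an interval of length $r$ is folded onto an interval of length about $r^2$. The input can recentre the new interval, which is then folded in turn. Each fold exposes one more bit of $y$, although no distance is ever expanded. We shall see that almost every network can be steered in this way, and that nearly all of its weights can be read one at a time.

The price is a doubly exponentially small output. We also prove that, for stable networks, this price is unavoidable.

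Several ingredients are borrowed. Shattering by digit extraction and the use of Taylor expansions to imitate polynomials come from [14, 15], and extracting several bits per stage comes from [3]. Saturation by large inputs was used to study controllability in [20]. The upper bounds count sign patterns of polynomials, as in [10, 21].

## 2. Precise definitions

A *smooth sigmoid* is a $C^2$ function $\sigma:\mathbb R\to\mathbb R$ with finite limits at $\pm\infty$, normalized so that $\sigma(0)=0$ and $\sigma'(0)=1$. The normalization amounts to an affine change of variables. In particular, nets with the standard sigmoid $1/(1+e^{-z})$ and output threshold $1/2$ are equivalent to nets with $\sigma=\tanh$ and output threshold $0$.

A *net* with $n$ units and $m$ inputs is a tuple $\theta=(A,B,c,x^0)$, where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $c,x^0\in\mathbb R^n$. It induces the system

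$$x(t+1)=\sigma\big(Ax(t)+Bu(t)+c\big),\qquad x(0)=x^0, \tag{1}$$

with $\sigma$ applied to each coordinate. Its output on $u=(u(0),\dots,u(k-1))$ is $f_\theta(u)=x_1(k)$. We identify nets with points of $\mathbb R^w$, where

$$w=n(n+m+2).$$

As in [15], inputs are arbitrary real numbers unless we say otherwise.

### 2.1. Monotone and stable nets

A net is *monotone* if there are signs $\eta,s_1,\dots,s_n\in\{\pm1\}$ such that $\eta s_is_jA_{ij}\ge0$ for all $i,j$. After reflecting some coordinates, such a net preserves or reverses the coordinatewise order. Monotone matrices fill only $2^n$ of the $2^{n^2}$ orthants, and the non-monotone nets form an open set.

The Jacobians of a tanh net have the form $DA$, with $D$ diagonal and entries in $[0,1]$. Their worst-case growth rate is the joint spectral radius [19]

$$\rho(A)=\lim_{t\to\infty}\ \max\|D_tA\cdots D_1A\|^{1/t},$$

where the maximum is over diagonal matrices with entries in $\{0,1\}$. We call a tanh net *stable* if $\rho(A)<1$ and *unstable* if $\rho(A)>1$. For example, a net is stable if $A$ has spectral norm less than 1.

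### 2.2. VC dimension

Let $U\subseteq\mathbb R^w$. We write $\mathrm{VC}(U,k)$ for the VC dimension of the class of sets $\{u\in(\mathbb R^m)^k: f_\theta(u)>0\}$ with $\theta\in U$.

Inputs $u^1,\dots,u^M$ are *shattered by $U$ with margin $\gamma$* if there are thresholds $\tau_1,\dots,\tau_M$ such that, for every $\varepsilon\in\{\pm1\}^M$, some $\theta\in U$ satisfies

$$\varepsilon_j\big(f_\theta(u^j)-\tau_j\big)\ge\gamma\qquad(1\le j\le M).$$

The largest such $M$, for inputs of length $k$, is the fat-shattering dimension $\mathrm{fat}_\gamma(U,k)$. *All our lower bounds use the thresholds $\tau_j=0$,* so they also bound $\mathrm{VC}(U,k)$. Throughout, $k\ge5$.

### 2.3. Statements of main results

**Theorem 1.** *Let $\sigma$ be a smooth sigmoid and let $m\ge3$. Every measurable set $U$ of non-monotone nets with positive Lebesgue measure satisfies*

$$\mathrm{VC}(U,k)\ \ge\ (w-10n)\left\lfloor\frac{k-5}{2}\right\rfloor .$$

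Since $w>n^2$, the first factor is $(1-O(1/n))w$. The bound does not depend on the size or position of $U$. It applies under any positive bound on a norm of the weights, and to any ball around a non-monotone net. By comparison, the linearization of $f_\theta$ with respect to $\theta$ has VC dimension at most $w$.

Around a typical wide net there is an additional logarithmic factor.

**Theorem 2.** *Let $\sigma=\tanh$, and draw the entries of $A$ independently from an atomless distribution symmetric about 0. With probability at least $1-e^{-n/18}$, the following holds. For all $B,c,x^0$, every neighbourhood $U$ of $(A,B,c,x^0)$, and every integer $d$ with $2\le d\le\min(m-1,n/3)$,*

$$\mathrm{VC}(U,k)\ \ge\ \big(w-(2d+6)n\big)\,\lfloor\log_2d\rfloor\left\lfloor\frac{k-5}{2}\right\rfloor .$$

For $m=n$ and $d\approx n/\log n$, this is $(\frac12-o(1))\,wk\log_2n$ as $n,k\to\infty$.

Stability plays no role in these two theorems. It becomes decisive when a margin is required.

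**Theorem 3.** *Let $U$ be a compact set of stable tanh nets. As $\gamma\to0$,*

$$\sup_k\ \mathrm{fat}_\gamma(U,k)\ \le\ \big(w+2nm+o(1)\big)\log_2\log(1/\gamma).$$

*If $m\ge3$ and $U$ has a non-monotone interior point, there is a constant $C$ such that, for all $k$ and all small $\gamma$,*

$$\mathrm{fat}_\gamma(U,k)\ \ge\ (w-10n)\min\left\{\left\lfloor\frac{k-5}{2}\right\rfloor,\ \log_2\log(1/\gamma)-C\right\}.$$

For fixed $m$, both coefficients are $(1+O(1/n))w$. Thus a wide stable net gains essentially one bit of capacity per weight each time the number of output digits is doubled.

**Theorem 4.** *Let $m>n$, and let $U$ be a bounded open set of tanh nets that contains an unstable non-monotone net. For every sufficiently small fixed $\gamma>0$, we have $\mathrm{fat}_\gamma(U,k)=\Theta(k)$ as $k\to\infty$. The implied constants may depend on $U$ and $\gamma$.*

The lower bounds above use several input channels, and inputs that are large and finely tuned. Near the origin of weight space none of this is needed.

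**Theorem 5.** *For every $v\ge1$ there is a sparse tanh architecture with one scalar input, zero initial state and $10v+80$ weights, with the following property. For every $\epsilon>0$ there are $a_1,\dots,a_v\in(0,\epsilon)$ such that, for all $k$, the nets with weights in $[-\epsilon,\epsilon]$ shatter $v\lfloor(k+1)/3\rfloor$ sequences in $\{0,a_1,\dots,a_v\}^k$.*

Theorems 1, 2 and 5 are proved in Section 3, and Theorems 3 and 4 in Section 4.

## 3. Exact classification

### 3.1. Steering a net through its inputs

Fix $d\le n$. We designate some input coordinates as *control inputs* and call the others *spare*. Let $b_i$ be row $i$ of $B$ restricted to the control inputs. We assume that

$$\text{any }\min(d+1,n)\text{ of the vectors }b_1,\dots,b_n\text{ are linearly independent.} \tag{2}$$

With $d+1$ control inputs, this holds for almost every $B$.

Let $S$ be a set of at most $d$ units. There is a control vector $e_S$ such that $b_ie_S=0$ exactly when $i\in S$. Indeed, by (2), no $b_l$ with $l\notin S$ vanishes on the whole common kernel of the $b_i$ with $i\in S$, and a real vector space is not a finite union of proper subspaces.

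Apply the input $u+Re_S$ and let $R\to\infty$. The units in $S$ behave as they would on input $u$. Every other unit $l$ tends to $\sigma(+\infty)$ or $\sigma(-\infty)$, according to the sign of $b_le_S$. We call this limiting transition a *limit step* with *active set* $S$. A *program* is a finite sequence of ordinary steps and limit steps. Its output is the final state of unit 1.

**Lemma 1.** *Suppose that finitely many nets with the same control columns shatter $M$ programs of length $k$ with margin $2\gamma$. Then they shatter $M$ input sequences of length $k$ with margin $\gamma$ and the same thresholds.*

**Proof.** Use one finite value of $R$ in all limit steps. States are bounded, so by induction on time they converge to the states under the program as $R\to\infty$. There are finitely many nets and programs, and one large $R$ serves for all of them. □

By (2), the control part of $u$ can add any prescribed constants to the arguments of the active units. Suppose that a limit step with active set $S$ is followed by one with active set $S'$ and zero spare inputs. The second step can then be chosen to compute

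$$x_i^+=\sigma\Big(\sum_{l\in S}A_{il}x_l+\zeta_i\Big)\qquad(i\in S'), \tag{3}$$

for any constants $\zeta_i$. The same step works in every net that has the same control columns and the same rows of $A$ and $c$ indexed by $S'$. We use (3) repeatedly below.

Call $A$ *generic* if its entries are nonzero and have distinct absolute values. For generic $A$, a triple $(p,S,q)$, consisting of two units and a set of units, is a *bridge* if the signs of $A_{ql}A_{lp}$ alternate when the elements $l\in S$ are listed in increasing order of $|A_{lp}|$. We allow $p=q$, and $S$ may contain $p$ or $q$. We say that $A$ *has order $d$* if there are $p,q$ and a set $S$ of size $d$ such that both $(p,S,q)$ and $(q,S,p)$ are bridges.

**Lemma 2.** *Every generic non-monotone matrix has order 2.*

**Proof.** Let $\Sigma$ be the matrix of signs of $A$. If $\Sigma_{pl}\ne\Sigma_{lp}$ for some $p,l$, take $q=p$ and $S=\{p,l\}$. This works because $A_{pp}^2>0>A_{pl}A_{lp}$.

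Otherwise $\Sigma$ is symmetric. A symmetric sign matrix of rank one has the form $\pm ss^{T}$, which would make $A$ monotone. Hence some rows $p,q$ of $\Sigma$ are neither equal nor opposite. Let $S$ consist of one column where they agree and one where they differ. By symmetry, both triples are bridges. □

The next lemma says that, on a small enough scale, a bridge can evaluate any monic polynomial of degree $|S|$.

**Lemma 3.** *Let $(p,S,q)$ be a bridge with $|S|=d\ge2$, and assume that $d=2$ or $\sigma=\tanh$. There is $\kappa\ne0$ with the following property. For each monic polynomial $P$ of degree $d$ and each small $r>0$, one can choose constants $\zeta$ and $\zeta_l$ so that*

$$G(y)=\sigma\Big(\zeta+\sum_{l\in S}A_{ql}\,\sigma(A_{lp}y+\zeta_l)\Big)$$

*satisfies $G(r\xi)/(\kappa r^d)\to P(\xi)$ as $r\to0$, uniformly for $\xi\in[-1,1]$.*

By (3), $G$ is computed by two limit steps. They start with $p$ as the only active unit and end with $q$ as the only active unit.

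**Proof.** Let $g(y)$ denote the sum over $S$. Since $\sigma(z)=z+o(z)$, it suffices to obtain the stated convergence for $\zeta+g$.

Suppose first that $d=2$. We have $\sigma'(0)=1$. Since $\sigma$ is bounded, $\sigma'$ takes every value in $(0,1)$ on both sides of 0. By Sard's theorem, almost every such value is a regular value of $\sigma'$. For a regular value, the preimage closest to 0 on the left has $\sigma''>0$, and the one closest to 0 on the right has $\sigma''<0$.

Choose $t>0$ so that both numbers $t/|A_{ql}A_{lp}|$ are regular values in $(0,1)$, and let the $\zeta_l$ be preimages of them. The two paths have opposite signs, so $g'(0)=0$. Moreover,

$$g''(0)=\sum_{l\in S}A_{ql}A_{lp}^2\,\sigma''(\zeta_l).$$

The left and right choices for one of the $\zeta_l$ give different values of this sum, so we may arrange that $\kappa:=g''(0)/2\ne0$. For $P(\xi)=(\xi-a)^2+a'$, use the function $g(y-ra)-g(0)+\kappa r^2a'$. It has the required form and the required limit.

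Now let $\sigma=\tanh$. Put $\lambda_l=2|A_{lp}|$ and $\alpha_l=A_{ql}\operatorname{sgn}A_{lp}$. The $\alpha_l$ alternate in sign as $\lambda_l$ increases. Up to additive constants, the available functions $g$ are

$$g_\omega(y)=2\sum_{l\in S}\alpha_l\,\frac{\omega_le^{\lambda_ly}}{1+\omega_le^{\lambda_ly}},\qquad\omega_l>0 .$$

This formula is analytic in $(\omega,y)$ near $(0,0)$, without any sign restriction on $\omega$. The map

$$\Psi(\omega)=\big(g_\omega'(0),\dots,g_\omega^{(d)}(0)\big)$$

satisfies $\Psi(0)=0$. Its Jacobian at 0 is $(2\alpha_l\lambda_l^h)_{h,l}$, a Vandermonde matrix with rescaled columns. Hence $\Psi$ is a local diffeomorphism.

The vector $\omega$ that this Jacobian sends to $(0,\dots,0,1)$ is given by

$$2\alpha_l\lambda_l\omega_l=\prod_{l'\ne l}(\lambda_l-\lambda_{l'})^{-1}.$$

The right-hand sides alternate in sign, so all coordinates of this vector have the same sign. For a small $\kappa$ of that sign, the point $\omega^*=\Psi^{-1}(0,\dots,0,d!\,\kappa)$ therefore has positive coordinates.

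As $r\to0$, the derivatives of orders $1,\dots,d$ of $\kappa r^dP(y/r)$ at $y=0$ tend to $(0,\dots,0,d!\,\kappa)$. For small $r$ they equal $\Psi(\omega)$ for some positive $\omega$ near $\omega^*$. Choose $\zeta$ to match the constant term. Taylor's theorem leaves an error $O(r^{d+1})$ on $[-r,r]$. □

### 3.2. Lower bounds

In this subsection, $\theta_0=(A,B,c,x^0)$ is a net for which $A$ is generic of order $d$, and (2) holds with the first $d+1$ inputs as controls. We assume that $d=2$ or $\sigma=\tanh$. With $p,q,S$ as in the definition of order, put

$$W=S\cup\{p,q,1\},\qquad \ell=\lfloor\log_2d\rfloor .$$

The units in $W$ do the computing. We first show how they extract bits from one real number.

**Lemma 4.** *For every sufficiently small $r>0$ there are a constant $C$ and programs $\Pi_{s,h}$, for $s\ge0$ and $1\le h\le\ell$, with the following properties. The program $\Pi_{s,h}$ consists of $2s+3$ steps of the form (3), with active sets inside $W$. Let $F_{s,h}(y)$ be its output when it starts with $p$ as the only active unit, in state $y$. For every $J\ge1$ and all signs $\varepsilon_{s,h}$, there is $y\in[-r,r]$ such that*

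$$\varepsilon_{s,h}F_{s,h}(y)\ge\exp(-Cd^{\,s})\qquad(0\le s<J,\ 1\le h\le\ell).$$

**Proof.** Fix a monic polynomial $P$ of degree $d$ with $d$ simple roots in $(-1,1)$. Label $2^\ell$ of the roots by the vectors $\varepsilon\in\{\pm1\}^\ell$. Let $Q_h$ be a monic polynomial of degree $d$ whose value at the root labelled $\varepsilon$ is $\varepsilon_h$. It is obtained by adding an interpolation polynomial to $P$.

Around the root labelled $\varepsilon$, choose a closed interval $I_\varepsilon\subset[-1,1]$ on which $\varepsilon_hQ_h\ge1/2$ for all $h$. Then choose $\mu\in(0,1/4)$ such that $P(I_\varepsilon)\supseteq[-2\mu,2\mu]$ for every $\varepsilon$.

We use the bridge $(p,S,q)$ at even stages and $(q,S,p)$ at odd stages. Let $\kappa_s$ be the constant of Lemma 3 at stage $s$; it takes at most two values. Take $r$ so small that $\mu|\kappa_s|r^{d-1}\le1$, and that the error in Lemma 3 is at most $\mu$ for both bridges, for $P$ and all $Q_h$, and at all scales up to $r$. Define

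$$r_0=r,\qquad r_{s+1}=\mu|\kappa_s|\,r_s^d .$$

Then $r_s\le r$ and $\log(1/r_s)=O(d^{\,s})$.

Let $G_s$ be the map given by Lemma 3 for $P$ at scale $r_s$. By the intermediate value theorem,

$$G_s(r_sI_\varepsilon)\supseteq[-r_{s+1},r_{s+1}]\qquad\text{for every }\varepsilon. \tag{4}$$

Given any labels $\varepsilon^0,\dots,\varepsilon^{J-1}\in\{\pm1\}^\ell$, we can therefore choose, working backwards, points $y_s\in r_sI_{\varepsilon^s}$ with $y_{s+1}=G_s(y_s)$.

The program $\Pi_{s,h}$ applies $G_0,\dots,G_{s-1}$ and then the map for $Q_h$ at scale $r_s$. Starting from $y_0$, the result is $\kappa_sr_s^d$ times a bounded number that has sign $\varepsilon^s_h$ and absolute value at least $1/4$. A last step, with zero constant, passes this result to unit 1 through a nonzero entry of $A$.

Since $\sigma(z)/z\ge1/2$ for small $z$, the output has absolute value at least $\exp(-Cd^{\,s})$. Its sign is $\varepsilon^s_h$ times a sign depending only on $s$, which we absorb into the choice of labels. □

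Next we show that nearly all the weights can supply such numbers $y$. Let $\bar x$ be the state after a limit step with empty active set. Let $E$ be the space of perturbations $\Delta=(\Delta A,\Delta B,\Delta c,0)$ such that

- the rows of $\Delta A$ indexed by $W$ vanish;
- the control columns of $\Delta B$ vanish;
- $\Delta c=-\Delta A\,\bar x$.

The programs of Lemma 4 act identically in all nets of $\theta_0+E$. Since $|W|\le d+3$,

$$N:=\dim E=n(n-|W|)+n(m-d-1)\ \ge\ w-(2d+6)n. \tag{5}$$

**Lemma 5.** *There are a basis $\Lambda_1,\dots,\Lambda_N$ of the linear forms on $E$ and nonzero numbers $\nu_1,\dots,\nu_N$ with the following property. For every $\theta_1\in\theta_0+E$ and every $j$, some program of length 4 leaves $p$ as the only active unit, in state*

$$\sigma\big(\nu_j\,\sigma(\Lambda_j(\Delta))\big), \tag{6}$$

*in each net $\theta_1+\Delta$ with $\Delta\in E$. The first step of this program can be repeated without changing the result.*

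**Proof.** The first step has empty active set and produces $\bar x$. The second is an ordinary step with control input $\alpha$ and zero spare input. It produces the state $X(\alpha)$ with coordinates

$$X_l(\alpha)=\sigma(A_l\bar x+c_l+b_l\alpha).$$

Because $\Delta c=-\Delta A\,\bar x$, this state is the same in all nets of $\theta_0+E$.

The third step has active set $\{i\}$ and spare input $\beta$. Its control input is chosen to make the argument of unit $i$ zero in the net $\theta_1$. In the net $\theta_1+\Delta$, that argument is

$$\Lambda_{i,\alpha,\beta}(\Delta)=\Delta A_i\,\big(X(\alpha)-\bar x\big)+\Delta B_i\,\beta .$$

The fourth step has active set $\{p\}$ and zero constant. It gives a state of the form (6), with $\nu=A_{pi}$.

It remains to check that the forms $\Lambda_{i,\alpha,\beta}$ span the dual of $E$. Suppose they all vanish on $\Delta$. Varying $\beta$ gives $\Delta B=0$, so $\Delta A_iX(\alpha)$ does not depend on $\alpha$. Replace $\alpha$ by $\alpha+Re_{\{l\}}$ and let $R\to\infty$. All coordinates of $X$ other than $X_l$ tend to constants, so $\Delta A_{il}X_l(\alpha)$ does not depend on $\alpha$. As $X_l$ is not constant, $\Delta A_{il}=0$. Hence $\Delta=0$. □

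**Lemma 6.** *For every sufficiently small $r>0$ there is a constant $C$ with the following property. For every $J\ge1$ there is a set $\mathcal D\subset E$ of $2^{N\ell J}$ points, each of norm $O(r)$, such that for all $\theta_1\in\theta_0+E$ and all $k\ge2J+5$, the set $\theta_1+\mathcal D$ shatters $N\ell J$ inputs of length $k$ with margin $\exp(-Cd^J)$. The constant in $O(r)$ depends only on $\theta_0$.*

**Proof.** For $j\le N$, $s<J$ and $h\le\ell$, run the $j$th program of Lemma 5 followed by $\Pi_{s,h}$. The length is $2s+7\le k$. Repeat the first step until the length is exactly $k$.

Given a labelling of these $N\ell J$ programs, Lemma 4 supplies a number $y^{(j)}\in[-r,r]$ for each $j$. The maps $z\mapsto\sigma(\nu_j\sigma(z))$ are local diffeomorphisms fixing 0, and the $\Lambda_j$ form a basis. So there is $\Delta\in E$, of norm $O(r)$ and independent of $\theta_1$, for which (6) equals $y^{(j)}$ for all $j$. Let $\mathcal D$ contain one such point for each labelling, and apply Lemma 1. □

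**Proof of Theorem 1.** Take $d=2$ and $J=\lfloor(k-5)/2\rfloor$; we may assume $J\ge1$. After removing a null set from $U$, every net in $U$ has a generic matrix and satisfies (2). By Lemma 2, its matrix has order 2.

The space $E$ depends only on $W$ and $\bar x$. There are finitely many choices for these, and each is admissible on an open set of nets. So we may also assume that one space $E$ serves for all of $U$.

By Fubini's theorem there is $\theta_0\in U$ such that $U\cap(\theta_0+E)$ contains a set $V$ of positive finite $N$-dimensional measure. Translation is continuous in $L^1$, so the measure of $V\setminus(V-\Delta)$ tends to 0 as $\Delta\to0$ in $E$. The cardinality of the set $\mathcal D$ in Lemma 6 does not depend on $r$. For small $r$ there is therefore a point

$$\theta_1\in\bigcap_{\Delta\in\mathcal D}(V-\Delta).$$

Then $\theta_1+\mathcal D\subseteq U$, and Lemma 6 and (5) give the bound. □

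**Proof of Theorem 2.** Almost surely $A$ is generic. List the units $l=2,\dots,n$ in increasing order of $|A_{l1}|$. The signs of $A_{1l}A_{l1}$ along this list are independent and uniform. The number of runs of equal signs is thus $1+\mathrm{Bin}(n-2,1/2)$, with mean $n/2$. By Hoeffding's inequality, it is at least $n/3$ with probability at least $1-e^{-n/18}$.

In that event, taking one unit from each of $d$ consecutive runs gives a bridge $(1,S,1)$, so $A$ has order $d$. Perturb $B$ to obtain an interior point $\theta_0$ of $U$ that satisfies (2). Now apply Lemma 6 with $\theta_1=\theta_0$ and $r$ small. □

### 3.3. Small scalar inputs

So far the inputs have recentred the interval after each fold. We now avoid this by squaring a complex number, whose argument doubles however small its modulus is.

**Proof of Theorem 5.** Take $v$ units $s_l^+=\tanh(b_lu)$, with distinct $b_l\in(0,\epsilon)$. These $v$ functions of $u$ are linearly independent: in any nontrivial combination, the pole closest to the origin cannot cancel. Hence there are $a_1,\dots,a_v\in(0,\epsilon)$ for which the matrix $(\tanh(b_la_j))$ is invertible.

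Write $z=X+\mathrm iY$. We add eight units $x_\chi$, indexed by the real linear forms

$$\chi(z)=\pm X,\quad\pm Y,\quad\pm(X+Y),\quad\pm(X-Y).$$

To these four pairs we attach the coefficients $\omega_\chi=1,\ -1,\ \mathrm i/2,\ -\mathrm i/2$, respectively. Then

$$\sum_\chi\omega_\chi=0,\qquad\sum_\chi\omega_\chi\,\chi(z)=0,\qquad\sum_\chi\omega_\chi\,\chi(z)^2=2z^2. \tag{7}$$

With an output unit $x_1$ and small parameters $\xi_l\in\mathbb C$, the net is

$$x_\chi^+=\tanh\big(-\epsilon+\chi(z)\big),\qquad x_1^+=\tanh Y,\qquad\text{where}\quad z=\frac\epsilon2\sum_\chi\omega_\chi x_\chi+\sum_l\xi_ls_l .$$

Here $z$ is only an abbreviation for a linear combination of states. There are $v$ input weights, 8 biases and $9(v+8)$ connections, for a total of $10v+80$. All are real, and all lie in $[-\epsilon,\epsilon]$ when the $\xi_l$ are small.

While the inputs are zero, $z$ evolves by a map $F$ which, by (7), satisfies

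$$F(z)=\kappa z^2+O(|z|^3),\qquad\kappa=\frac\epsilon2\tanh''(-\epsilon)>0 .$$

In particular, leading zeros in the input leave $z=0$. A single pulse $a_j$ then sets $z$ to $z_j=\sum_l\xi_l\tanh(b_la_j)$. By invertibility, the $z_j$ can be prescribed independently as any sufficiently small complex numbers. If the pulse is followed by $t+1$ zeros, the output has the sign of $\operatorname{Im}F^t(z_j)$.

Choose $r>0$ small enough to be an admissible modulus for the $z_j$, and such that $|F(z)|\le|z|$ and $|F(z)/(\kappa z^2)-1|\le1/10$ for $0<|z|\le r$. The points $F^t(re^{\mathrm i\phi})$ have continuous arguments $\phi_t(\phi)$ with

$$\phi_0(\phi)=\phi,\qquad|\phi_{t+1}-2\phi_t|\le1/9 .$$

Each $\phi_t$ therefore maps $\mathbb R$ onto $\mathbb R$.

Given signs $\varepsilon_0,\dots,\varepsilon_{J-1}$, let $\psi/2\pi$ be the octal fraction whose digit in position $s+1$ is 2 if $\varepsilon_s=1$ and 6 otherwise. Then $\varepsilon_s\sin(8^s\psi)\ge1/\sqrt2$ for $s<J$. Choose $\phi$ with $\phi_{3J}(\phi)=8^J\psi$. Backward induction gives $|\phi_t-2^t\psi|\le1/9$ for all $t\le3J$. So $\operatorname{Im}F^{3s}(re^{\mathrm i\phi})$ has sign $\varepsilon_s$.

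This can be done separately for each $j$. Hence the sequences of length $k$ that contain a single pulse $a_j$, followed by exactly $3s+1$ zeros, are shattered. There are $v\lfloor(k+1)/3\rfloor$ of them. □

## 4. Classification with a margin

In this section $\sigma=\tanh$. Constants may depend on $U$, and hence on $n$ and $m$.

### 4.1. Upper bounds

We use Warren's theorem [21]: if $M\ge w$, then $M$ real polynomials of degree at most $h$ in $w$ variables attain at most $(4ehM/w)^w$ sign vectors in $\{\pm1\}^M$.

Inputs are unbounded, so the output can depend very steeply on $B$. We isolate this dependence by writing (1) as

$$x(t+1)=\tanh\big(Ax(t)+c+v(t)\big),\qquad v(t)=Bu(t). \tag{8}$$

**Proof of Theorem 3** (*Upper bound*). Put $L=\log(1/\gamma)$. Fix $\theta_0\in U$, with matrix $A_0$, and choose $\lambda$ with $\rho(A_0)<\lambda<1$. The formula

$$\|x\|=\sup\lambda^{-t}\,|D_tA_0\cdots D_1A_0x|,$$

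where the supremum is over $t\ge0$ and diagonal $0/1$ matrices, defines a norm on $\mathbb C^n$. In this norm $\|DA_0\|\le\lambda$ for all such $D$. By convexity, the same holds for all diagonal $D$ with entries in $[0,1]$. On a small ball $U_0$ around $\theta_0$ we then have $\|DA\|\le\lambda'<1$. We count the labellings of $M$ inputs that $U_0$ realizes with margin $\gamma$.

*Truncation.* The difference of two real trajectories with the same weights and inputs is multiplied at each step by some $DA$. If $k>K$, restarting from state 0 at time $k-K$ therefore changes the output by $O(\lambda'^K)$. Next, clip each $v_i(t)$ to $[-K,K]$. Since $Ax+c$ is bounded, this changes each step by $O(e^{-2K})$. By contraction, it changes the output by $O(e^{-2K})$. With $K=O(L)$, the two changes total at most $\gamma/4$.

*Analyticity.* There is $\delta>0$, independent of the number of steps, with the following property. For every real sequence $v^*$, the output of (8) is holomorphic and bounded by 2 when each coordinate of $(A,c,x^0,v)$ is within complex distance $\delta$ of its value at $\theta_0$ and $v^*$. The same holds if the initial state is fixed at 0.

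To see this, let $e(t)$ be the deviation from the real reference trajectory. The second derivative of tanh is bounded in the strip $|\operatorname{Im}z|\le1$. So, as long as $e(t)$ and $\delta$ are small,

$$\|e(t+1)\|\le\lambda\|e(t)\|+C\|e(t)\|^2+C\delta .$$

For small $\delta$, induction gives $\|e(t)\|\le C'\delta$ for all $t$, which proves the claim. Shrink $U_0$ to have radius at most $\delta/2$.

*Counting.* Put a grid of spacing at most $\delta/2$ on $[-K,K]$, including the endpoints. Consider the hyperplanes in $B$-space on which $B_iu^j(t)$ equals a grid point, for each unit $i$, each of the $M$ inputs, and each of the last $\min(k,K)$ times. There are $O(ML^2)$ such hyperplanes. They cut $\mathbb R^{nm}$ into at most $(CML^2)^{nm}$ cells, counting cells of all dimensions.

On one cell, the clipped sequence $v$ of each input is an affine function of $B$, and it stays within $\delta/2$ of a fixed real sequence. Apply Cauchy's estimate on complex lines through the reference point. It shows that the homogeneous term of degree $h$ in the Taylor series of the output has absolute value at most $2^{1-h}$. Hence, on this cell and within $U_0$, each true output is within $\gamma/2$ of a polynomial in $\theta$ of degree $O(L)$.

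A labelling with margin $\gamma$ is a sign vector of these polynomials minus their thresholds. We may assume $M\ge w$, so Warren's theorem allows at most $(CML)^w$ labellings per cell. Finitely many balls $U_0$ cover $U$. If the $M$ inputs are shattered, then

$$2^M\le C\,(CML^2)^{nm}(CML)^w .$$

Thus $M\le(w+2nm)\log_2L+O(\log M)$, with constants independent of $k$. This gives the stated bound. □

**Proof of Theorem 4** (*Upper bound*). Fix $\gamma$. Since $U$ is bounded, an error in one step of (8) is amplified by at most $C^k$. Clipping the $v_i(t)$ at a suitable level $O(k)$ therefore changes the output by at most $\gamma/4$. Also, the output is $C^k$-Lipschitz in $(A,c,x^0,v)$, after enlarging $C$.

Cut $B$-space by hyperplanes as above, now with grid spacing at most $\gamma C^{-k}$. Cut the ranges of the other parameters with the same spacing. For $M$ inputs this gives at most $(MC_1^k)^w$ cells. Within one cell, outputs on the same input differ by less than $2\gamma$, so each cell realizes at most one labelling. Hence $2^M\le(MC_1^k)^w$, and $M=O(k)$. □

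### 4.2. Lower bounds

**Proof of Theorem 3** (*Lower bound*). Choose a non-monotone interior point $\theta_0$ of $U$ that has a generic matrix and satisfies (2) with $d=2$. Fix $r$ so small that the sets $\theta_0+\mathcal D$ of Lemma 6 lie in $U$ for all $J$. Take the largest $J$ with $2J+5\le k$ and $\exp(-C2^J)\ge\gamma$, and use (5). □

In an unstable net, the signal can be restored to a fixed size after each fold.

**Proof of Theorem 4** (*Lower bound*). The Berger–Wang theorem [4] says that the joint spectral radius of a finite set of matrices is the supremum, over products of length $t\ge1$, of the $t$th root of the spectral radius. So, at the given unstable net, some product $\Gamma=D_tA\cdots D_1A$ has spectral radius greater than 1.

This is an open condition. We may therefore assume that $A$ is also generic and non-monotone, and that the first $n$ columns of $B$ are independent. Use these columns as controls. Then every set of units can be an active set, and the last input is spare.

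When all constants in (3) are zero, the zero state of the active units is preserved, and the derivative there is the corresponding product of matrices $DA$. The powers of $\Gamma$ have unbounded entries, so we can choose $j,a,b$ with

$$|A_{pa}\,(\Gamma^j)_{ab}\,A_{bp}|>2 .$$

Starting from $p$, activate $\{b\}$, then the sets that define $\Gamma^j$, with the last of them reduced to $\{a\}$, and finally $\{p\}$. This computes a map $F$ with $F(0)=0$ and $|F'(0)|>2$. If $r$ is small, then $F([-r',r'])\supseteq[-2r',2r']$ for every $r'\le r$.

Take $G_0$ and $I_{\pm1}$ from the proof of Lemma 4, with $d=2$. Follow $G_0$ by one step from $q$ to $p$ with zero constant. By (4), this maps each of the intervals $rI_{\pm1}$ onto a neighbourhood of 0. Appending enough copies of $F$ gives a program of some fixed length $T$, computing a map $H$ with

$$H(rI_{\pm1})\supseteq[-r,r].$$

Hence any finite sequence of the two intervals $rI_{\pm1}$ is visited in order by some orbit $y,H(y),H^2(y),\dots$. The program $H^s$ followed by $\Pi_{0,1}$ tells which interval contains $H^s(y)$, with a margin independent of $s$.

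To load $y$, perturb only the weight $B_{pm}$, by an amount $\Delta$. Apply a limit step with empty active set. Then apply one with active set $\{p\}$ and last input equal to 1, choosing the controls so that unit $p$ has argument 0 when $\Delta=0$. This gives $y=\tanh\Delta$. The last input is zero at all other times, so $\Delta$ has no further effect. For small $r$, all the nets used lie in $U$.

The whole program has length $Ts+5$, and it can be padded by repeating its first step. By Lemma 1, at least $(k-5)/T$ inputs of length $k$ are shattered with a margin independent of $k$. □

## 5. Final remarks

The following points are not settled here.

(1) We do not improve the upper bound $O(w^4k^2)$ for the standard sigmoid [13, 15]. Koiran and Sontag asked whether $k^2$ can be replaced by $k$. Theorem 1 shows that a linear bound would have the right order in $k$ on every non-monotone set of positive measure, once $m\ge3$ and $w>10n$.

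(2) A monotone net has no bridge of size 2, so Lemma 3 does not apply to it. We do not know which open sets of monotone nets have VC dimension linear in $k$.

(3) Theorem 1 uses large inputs to erase unwanted signals, while Theorem 5 uses exact cancellations among the weights. Neither device is available near a generic stable net when the inputs are bounded. Is the VC dimension sublinear in $k$ in that case?

(4) Theorems 3 and 4 leave out the critical case $\rho(A)=1$, which contains the nets with orthogonal recurrent matrix.
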